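# On the Set Covering Polytope: Unavoidable Circulants and Sequence Independent Lifting

Claude

*Autonomous unpublished manuscript*

## Abstract

Balas and Ng obtained the set covering facets with right-hand side 2 by deleting rows and lifting a three-term inequality in a suitable order. We ask when the order can be made irrelevant, for inequalities with nonnegative integer coefficients and right-hand side at most a fixed $k$. We show that an inequality of this kind whose validity depends on many rows forces a large circulant submatrix from one of $k-1$ families, none of which can be omitted. When these circulants are excluded, every minimal inequality of this kind is, after row deletion, a sequence independent lifting of an inequality of bounded size, and there are only polynomially many. For classes of matrices closed under row deletion, the exclusion is also necessary for either conclusion once unit columns are appended.

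## 1. Introduction

Let $A$ be an $m\times n$ 0-1 matrix without zero rows. The set covering problem asks for the minimum of a linear function over the polytope

$$P_I(A):=\operatorname{conv}\{x\in\{0,1\}^n \mid Ax\ge 1\}.$$

Throughout, an *inequality* $\alpha x\ge\beta$ has nonnegative integer coefficients and a positive integer right-hand side. We write $A^+:=(A,I)$ for the matrix of the problem in which a row may be left uncovered at a penalty. The circulant $C_\nu^t$ is the square matrix of order $\nu$ whose row $i$ has its 1's in columns $i+1,\dots,i+t \pmod\nu$.

Balas and Ng [1, 2] studied the case $\beta=2$. In [2] they give two procedures for lifting an inequality with three nonzero coefficients. The first depends on the order of the variables, and yields all the facets of their class if rows may be deleted beforehand. The second is faster and independent of the order, but yields only a subclass. This raises the question answered here: *for which matrices do row deletion and sequence independent lifting from a bounded number of variables give everything, for right-hand side 2 and beyond?*

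The answer depends on how many rows an inequality needs. For $\beta=2$, an irredundant set of $t+1$ rows contains $C_{t+1}^t$ ([1]; see [2, Lemma 4.3]). This fails for $\beta=3$. Our key result is that for $\beta\le k$, every sufficiently large irredundant set of rows contains one of

$$C_{t+1}^t,\quad C_{2t+1}^t,\quad\dots,\quad C_{(k-1)t+1}^t. \tag{1.1}$$

For $k,t\ge2$, we call $A$ *$(k,t)$-free* if it contains none of the matrices (1.1). Containment always means as a submatrix, up to row and column permutations.

Facets with $\beta=3$ were studied in [11, 13], facets from circulants in [12], and sequence independent lifting in general in [8, 14]. The closest earlier results give sufficient conditions for few rows to be enough.

The matrices that are $(k,2)$-free for all $k$ are the balanced ones. For these, $\beta$ rows suffice by the integer duality theorem of [7]. Fabiański, Pilipczuk, Siebertz and Toruńczyk [6] obtain Helly-type bounds and fixed-parameter covering algorithms by excluding large matrices $C_{t+1}^t$ and large *ladders*, that is, triangular blocks of 1's. Cheng, Mock and Rossmanith [4] extend that approach by excluding only $C_{t+1}^t$ and *double ladders*, which are pairs of ladders running in opposite directions. The hypotheses of [4, 6] exclude the circulants (1.1) for large $t$. They are not necessary, since double ladders occur in interval matrices. The list (1.1) gives a condition that is both necessary and sufficient.

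We first show that each circulant in (1.1) gives facets of $P_I(A^+)$ that resist sequence independent lifting (Section 2). We then prove that these circulants are unavoidable (Section 3). Finally, we derive the characterization and extend fixed-parameter tractability to $(k,t)$-free matrices (Section 4).

## 2. Inequalities from Circulants of Order $st+1$

Let $M$ and $N$ index the rows and columns of $A$. Let $A_S^K$ be the submatrix with rows $S$ and columns $K$, and put $A_S:=A_S^N$. A set $X$ of columns *covers* row $i$ if $a_{ij}=1$ for some $j\in X$, and *misses* it otherwise. We write $\alpha(X):=\sum(\alpha_j:j\in X)$.

A cover $X$ is *tight* for $\alpha x\ge\beta$ if $\alpha(X)=\beta$. A valid inequality is *minimal* if every column with $\alpha_j>0$ lies in a tight cover, so that no positive coefficient can be lowered. Its coefficients are then at most $\beta$. Since $P_I(A^+)$ is full dimensional, its facet defining inequalities are minimal.

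A set $T\subseteq M$ is *critical* for an inequality if the inequality is valid for $P_I(A_T)$, and $T$ is inclusion-minimal with this property. The following is the usual set-pair description of a critical family, as in [3].

**Lemma 2.1.** *Let $T$ be critical for $\alpha x\ge\beta$. Every column with $\alpha_j=0$ misses all rows of $T$. For each $i\in T$ there is a set $W_i$ of columns with positive coefficients that covers $T\setminus\{i\}$, misses $i$, and satisfies $\alpha(W_i)\le\beta-1$.*

*Proof.* Some cover $X$ of $T\setminus\{i\}$ has $\alpha(X)<\beta$. By validity $X$ misses $i$, and so does $X\cup\{j\}$ whenever $\alpha_j=0$. This proves the first assertion. Removing the columns with zero coefficients from $X$ gives $W_i$. ||

Suppose that $\sum(\alpha_jx_j:j\in K)\ge\beta$ is a minimal valid inequality for $P_I(A_S^K)\ne\emptyset$. *Lifting* a column $j\notin K$ over $S$ means assigning it the coefficient

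$$\beta-\min\{\alpha(X)\mid X\subseteq K,\ X\cup\{j\}\text{ covers }S\} \tag{2.1}$$

and adding it to $K$. This coefficient is an integer between 0 and $\beta$. The inequality remains valid and minimal, and $j$ lies in a tight cover within $K\cup\{j\}$.

If every ordering of $N\setminus K$ produces the same inequality $\alpha x\ge\beta$, we call $(S,K)$ a *sequence independent seed* for it. The *size* of the seed is the number of nonzero coefficients in $K$. Corollary 3.7 of [2] concerns such seeds of size three.

**Theorem 2.2.** *Suppose $A_T^L=C_{st+1}^t$, where $s\ge1$ and $t\ge2$. Let $u_i$ denote the unit column of $A^+$ for row $i$. Then $P_I(A^+)$ has a facet defining inequality $\alpha x\ge s+1$ such that:*

*(a) $\alpha_j=1$ for $j\in L$, while $\alpha_{u_i}=1$ for $i\in T$ and $\alpha_{u_i}=0$ for $i\notin T$;*

*(b) it is valid for $P_I(A_S^+)$ if and only if $S\supseteq T$;*

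*(c) the size $\sigma$ of any sequence independent seed for it satisfies $\sigma^s\ge st+1$.*

*Proof.* Put $L':=L\cup\{u_i:i\in T\}$ and $U:=\{u_i:i\notin T\}$. A column of $L'$ covers at most $t$ of the $st+1$ rows of $T$. Hence

$$\sum(x_j:j\in L')\ge s+1$$

is valid on these rows and columns. For $i\in T$, the other $st$ rows split into $s$ runs of $t$ cyclically consecutive rows. They are therefore covered by a set $W_i$ of $s$ columns of $L$. If $j\in L'$ covers $i$, then $W_i\cup\{j\}$ is tight, so the inequality is minimal.

Lift the remaining columns over $T$ in any order, and call the result $\alpha x\ge s+1$. The columns of $U$ receive coefficient 0, which proves (a). The set $W_i\cup U$ has weight $s$ and covers $M\setminus\{i\}$, which proves (b).

To see that we have a facet, suppose all tight covers of $M$ satisfy $\gamma x=\gamma_0$. Note that adding $U$ to a tight cover of $T$ gives a tight cover of $M$.

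If $j\in L$ covers $i\in T$, comparing $W_i\cup\{j\}\cup U$ with $W_i\cup\{u_i\}\cup U$ gives $\gamma_j=\gamma_{u_i}$. Consecutive rows of the circulant share a column, so $\gamma$ has a constant value $\lambda$ on $L'$.

For $i\notin T$, choose a column $j$ of $A$ covering $i$, and a tight cover $X$ of $T$ containing $j$. Both $X\cup U$ and $(X\cup U)\setminus\{u_i\}$ are tight covers of $M$. Thus $\gamma$ vanishes on $U$, and $\gamma_0=\lambda(s+1)$.

Each lifted column forms a tight cover of $T$ with earlier columns. Induction along the lifting order now gives $\gamma=\lambda\alpha$, as required.

Finally, let $(S,K)$ be a sequence independent seed. By (b), $S\supseteq T$. For each $i\in T$ we define a set $X_i\subseteq K$. If $u_i\in K$, put $X_i:=\{u_i\}$. Otherwise $u_i$ receives coefficient 1 when lifted first, so some $X_i\subseteq K$ of weight $s$ covers $T\setminus\{i\}$. This set misses $i$ by validity, and by Lemma 2.1 we may discard its columns with zero coefficients.

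Since $|T|\ge3$, the sets $X_i$ cover different subsets of $T$. They are thus $st+1$ distinct nonempty sets, each having at most $s$ elements taken from a set of size $\sigma$. There are at most $\sigma^s$ such sets, which proves (c). ||

**Example 2.1.** For $A=C_4^3$ we have

$$A^+=\begin{pmatrix}0&1&1&1&1&0&0&0\\1&0&1&1&0&1&0&0\\1&1&0&1&0&0&1&0\\1&1&1&0&0&0&0&1\end{pmatrix}.$$

Lifting $x_1+x_2+x_3\ge2$ in the order $4,5,6,7,8$ gives the facet $x_1+\dots+x_8\ge2$. The order $8,4,5,6,7$ gives instead

$$x_1+x_2+x_3+2x_4+x_5+x_6+x_7\ge2.$$

By Theorem 2.2(c), no choice of rows and of three starting variables produces the first facet in every order. ||

We also need to know which of these circulants contain one another.

**Lemma 2.3.** *Let $s\ge1$ and $t\ge2$.*

*(a) At least $2^t-t-1$ different row sets of $C_{st+1}^t$ are row sets of submatrices $C_{st'+1}^{t'}$ with $t'\ge2$.*

*(b) If $C_{st+1}^t$ contains $C_{s't'+1}^{t'}$, with $s'\ge1$ and $t'>s$, then $s'=s$.*

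*Proof.* Number the rows and columns $0,\dots,st$. Column $j$ covers the $t$ rows cyclically preceding $j$.

(a) For $P\subseteq\{1,\dots,t\}$ with $|P|\ge2$, keep the rows and columns indexed by

$$T_P:=\{0\}\cup\{at+p\mid 0\le a<s,\ p\in P\}.$$

If $j=0$ or $j>t$, column $j$ covers $t$ consecutive rows in $\{1,\dots,st\}$, one from each residue class modulo $t$. If $j\in P$, it covers row 0 and one nonzero row from each class except that of $j$. In either case a kept column covers exactly the $|P|$ kept rows preceding it. The submatrix is therefore $C_{s|P|+1}^{|P|}$.

(b) Put $\nu:=st+1$ and $\nu':=s't'+1$. Let $z_1<\dots<z_{\nu'}$ be the selected columns, and extend this sequence by $z_{j+\nu'}=z_j+\nu$. Each selected row has its 1's in a run of $t'$ cyclically consecutive selected columns. These runs are distinct, so all $\nu'$ runs occur. Hence, for every $j$,

$$z_{j+t'}-z_{j+1}\le t-1,\qquad z_{j+t'+1}-z_j\ge t+1.$$

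Summing over a period gives

$$\frac{\nu'}{t'-1}\ge\frac{\nu}{t-1}>s,\qquad \frac{\nu'}{t'+1}\le\frac{\nu}{t+1}\le s.$$

Thus $(s-s')t'\le s$ and $(s'-s)t'\le s-1$. Since $t'>s$, we have $s'=s$. ||

## 3. The Family of Unavoidable Circulants

We now show that these circulants account for all large critical sets.

**Theorem 3.1.** *For all $k,t\ge2$ there is an integer $h=h(k,t)$ with the following property. If $T$ is critical for an inequality $\alpha x\ge\beta$ with $\beta\le k$, and $|T|>h$, then $A_T$ contains $C_{st+1}^t$ for some $s$ with $1\le s\le k-1$.*

In particular, the incidence matrix of every $\tau$-critical hypergraph with transversal number $k$ and sufficiently many edges contains one of the matrices (1.1). An example shows why the whole list is needed.

**Example 3.1.** For the matrix

$$C_7^3=\begin{pmatrix}0&1&1&1&0&0&0\\0&0&1&1&1&0&0\\0&0&0&1&1&1&0\\0&0&0&0&1&1&1\\1&0&0&0&0&1&1\\1&1&0&0&0&0&1\\1&1&1&0&0&0&0\end{pmatrix},$$

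the inequality $x_1+\dots+x_7\ge3$ needs all seven rows, although there is no submatrix $C_4^3$. More generally, fix $s\le k-1$ and let $t$ grow. The inequality $\sum x_j\ge s+1$ needs all rows of $C_{st+1}^t$. By Lemma 2.3(b), this matrix contains no $C_{s't'+1}^{t'}$ with $s'\ne s$ and $t'\ge k$. So no value of $s$ can be omitted from Theorem 3.1. ||

The proof takes many of the sets $W_i$ of Lemma 2.1 and forms new sets of the same weight by drawing one column from each of several of them. Validity supplies a row missed by each new set. We use Ramsey's theorem to make these rows behave uniformly, and then assemble a circulant from them.

Fix $\alpha$, $\beta\le k$ and a critical set $T$. Put $q:=(k-1)t+1$, and write $[r]:=\{1,\dots,r\}$. Given a set of integers $Y=\{y_1<\dots<y_r\}$, we say that $p\notin Y$ lies in *gap $g$* of $Y$ if exactly $g$ elements of $Y$ are smaller than $p$.

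**Lemma 3.2.** *There is an integer $h=h(k,t)$ such that, if $|T|>h$, then for some $r\in[k-1]$ and $H:=[(q+1)(r+1)]$ there exist*

- *columns $v(c,p)$, for $c\in[r]$ and $p\in H$,*
- *rows $i(\pi,Y)\in T$, for permutations $\pi$ of $[r]$ and $r$-subsets $Y$ of $H$,*
- *sets $G(\pi,c)\subseteq\{0,\dots,r\}$,*

*with the following properties:*

*(a) for $p\ne p'$, the columns $v(c,p)$ and $v(c,p')$, $c\in[r]$, together cover $T$;*

*(b) column $v(c,y_{\pi(c)})$ misses row $i(\pi,Y)$ for every $c$;*

*(c) if $p$ lies in gap $g$ of $Y$, then $v(c,p)$ covers $i(\pi,Y)$ if and only if $g\in G(\pi,c)$.*

*Proof.* By Ramsey's theorem [10] there is an integer $R$ with the following property for each $r\in[k-1]$. Whenever the $(r+1)$-subsets of $[R]$ are colored with $2^{r(r+1)!}$ colors, some set of $(q+1)(r+1)$ elements has all its $(r+1)$-subsets of one color. Put $h:=2^{k-1}R$.

Since $|T|\ge2$, each $W_i$ is nonempty. List its columns in any order and record their coefficients. There are fewer than $2^{k-1}$ nonempty sequences of positive integers with sum at most $k-1$. Hence $R$ rows have the same sequence $(w_1,\dots,w_r)$. Number these rows $1,\dots,R$, and let $v(c,p)$ be the $c$-th column of $W_p$. Property (a) follows from Lemma 2.1.

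For any $\pi$ and any $r$-subset $Y$ of $[R]$, the set $\{v(c,y_{\pi(c)}):c\in[r]\}$ has weight at most $w_1+\dots+w_r<\beta$. It therefore misses some row of $T$, which we choose as $i(\pi,Y)$. This gives (b).

Color $Z=\{z_0<\dots<z_r\}$ by recording, for all $\pi$, $c$ and $g$, whether $v(c,z_g)$ covers $i(\pi,Z\setminus\{z_g\})$. This takes $r(r+1)!$ bits. Pass to a monochromatic set of size $(q+1)(r+1)$ and renumber it, preserving its order, as $H$. Its color defines sets $G(\pi,c)$ satisfying (c). ||

From now on assume $|T|>h$, and fix these objects. Call the numbers $p_\ell:=\ell(r+1)$, $\ell\in[q]$, *marks*. There are at least $r$ unmarked elements of $H$ before the first mark, between any two consecutive marks, and after the last. This leaves room for every choice of $Y$ made below.

We do not assume that differently labelled rows or columns are distinct. Those that we select will be distinct automatically, because the rows of $C_\nu^t$, $0<t<\nu$, are pairwise different, as are its columns.

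**Lemma 3.3.** *Suppose $A_T$ does not contain $C_{t+1}^t$. For each $\pi$, the sets $G(\pi,c)$ are intervals of integers, possibly empty, whose union is $\{0,\dots,r\}$. Each satisfies*

$$G(\pi,c)\subseteq\{0,\dots,\pi(c)-1\}\quad\text{or}\quad G(\pi,c)\subseteq\{\pi(c),\dots,r\}. \tag{3.1}$$

*Proof.* Given $g$, choose $Y$ so that both $p_1$ and $p_2$ lie in its gap $g$. Parts (a) and (c) of Lemma 3.2, applied to row $i(\pi,Y)$, show that some $G(\pi,c)$ contains $g$.

Suppose that $G(\pi,c)$ violates (3.1) or is not an interval. Then it has elements $g<g'$ for which one of the following holds.

*Case 1:* $g<\pi(c)\le g'$.

*Case 2:* some $g''\notin G(\pi,c)$ satisfies $g<g''<g'$.

For each $\ell\in[q]$, choose $Y_\ell$ so that the marks before $p_\ell$ lie in gap $g$ and the marks after $p_\ell$ lie in gap $g'$. To do this, put the first $g$ elements before $p_1$, the last $r-g'$ after $p_q$, and the other $g'-g$ around $p_\ell$. In Case 1, arrange that $p_\ell$ is the $\pi(c)$-th element of $Y_\ell$. In Case 2, arrange that $p_\ell$ lies in gap $g''$.

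By parts (b) and (c) of Lemma 3.2, column $v(c,p_{\ell'})$ covers row $i(\pi,Y_\ell)$ if and only if $\ell'\ne\ell$. Since $q\ge t+1$, we obtain $C_{t+1}^t$, a contradiction. ||

Define a digraph $D$ on $[r]$ as follows. The pair $(c,d)$ is an arc if there are a permutation $\pi$ and gaps $g<g'$ such that

$$g'\in G(\pi,c),\qquad g\in G(\pi,d),\qquad\text{and no }G(\pi,e)\text{ contains both }g\text{ and }g'. \tag{3.2}$$

The last condition rules out loops.

**Lemma 3.4.** *If $A_T$ does not contain $C_{t+1}^t$, then $D$ has a directed cycle.*

*Proof.* Otherwise there is a permutation $\pi$ with $\pi(c)>\pi(d)$ for every arc $(c,d)$. Consider the distinct inclusion-maximal intervals among the sets $G(\pi,c)$, and choose one index $c$ for each. Order these intervals from left to right. Both their left and their right endpoints increase strictly, and their union is $\{0,\dots,r\}$.

The first interval contains 0, so it satisfies only the first alternative of (3.1). The last contains $r$, so it satisfies only the second. Hence some interval $G(\pi,d)$ of the first kind is immediately followed by an interval $G(\pi,c)$ of the second kind. No integer is left uncovered between them, and therefore

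$$\pi(c)\le\min G(\pi,c)\le\max G(\pi,d)+1\le\pi(d).$$

Put $g:=\min G(\pi,d)$ and $g':=\max G(\pi,c)$. Then $g<g'$. An interval containing both would properly contain $G(\pi,d)$, so no $G(\pi,e)$ does. Thus $(c,d)$ is an arc with $\pi(c)\le\pi(d)$, contrary to the choice of $\pi$. ||

*Proof of Theorem 3.1.* Take $h$ from Lemma 3.2. We may assume that $A_T$ does not contain $C_{t+1}^t$. Let $c_1,\dots,c_s$ be a shortest directed cycle of $D$, with subscripts taken modulo $s$. Then $2\le s\le r\le k-1$. Put $\nu:=st+1\le q$, and consider the columns

$$v(c_a,p_\ell),\qquad a\in[s],\ \ell\in[\nu]. \tag{3.3}$$

Fix $a$, and let $\pi,g,g'$ satisfy (3.2) for the arc $(c_a,c_{a+1})$. Let $c_b$ be any other vertex of the cycle. If $g'\in G(\pi,c_b)$, then $(c_b,c_{a+1})$ is an arc. If $g\in G(\pi,c_b)$, then $(c_a,c_b)$ is an arc. Either would give a shorter cycle. Hence $G(\pi,c_b)$ contains neither $g$ nor $g'$.

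For $0\le\theta<\nu$, choose $Y$ so that the marks $p_\ell$ with $\ell\le\theta$ lie in gap $g$, and those with $\ell>\theta$ lie in gap $g'$. By Lemma 3.2(c), the columns of (3.3) that cover row $i(\pi,Y)$ are exactly

$$v(c_a,p_\ell)\ \text{ with }\ell>\theta,\qquad\text{and}\qquad v(c_{a+1},p_\ell)\ \text{ with }\ell\le\theta.$$

Give column $v(c_a,p_\ell)$ the number $(a-1)\nu+\ell$ modulo $s\nu$. The row just found has its 1's in the $\nu$ consecutive columns starting at $(a-1)\nu+\theta+1$. As $a$ and $\theta$ vary, every starting point occurs. Hence $A_T$ contains $C_{s\nu}^{\nu}$.

In this circulant, keep the columns numbered $sj$ and the rows whose 1's start at $sj+1$, for $j=0,\dots,\nu-1$. Such a row has its 1's in columns $sj+1,\dots,sj+st+1$. Since $s\ge2$, the kept columns among these are exactly $s(j+1),\dots,s(j+t)$. The resulting submatrix is $C_{st+1}^t$. ||

For $k=2$ one can take $h=t$, by Lemma 2.1. For larger $k$ our proof gives a bound of tower type. We do not know the true order of growth, but it is at least exponential in $t$.

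**Proposition 3.5.** *For $k\ge3$ and all sufficiently large $t$, any $h$ for which Theorem 3.1 holds satisfies $h\ge2^{\lfloor t/4\rfloor-1}$.*

*Proof.* Put $m:=2^{\lfloor t/4\rfloor-1}$ and $u:=2\lfloor t/4\rfloor$. Take $m$ rows and $m$ pairs of columns. Row $i$ has two 0's in pair $i$. In every other pair it has a single 1, placed uniformly and independently at random.

Pair $i$ covers exactly the rows other than $i$. The probability that some two columns from different pairs cover all rows is at most $2m^2(3/4)^{m-2}$. The probability that there is a $u\times u$ submatrix of 1's is at most $m^u(2m)^u2^{-u^2}=2^{-u}$.

For large $t$ there is thus a matrix for which neither event occurs. Its full row set is critical for $\sum x_j\ge3$. It is also $(k,t)$-free, since rows $0,\dots,u-1$ and columns $u,\dots,2u-1$ of any $C_{st+1}^t$ form a submatrix of 1's. ||

## 4. All the Facets with Right-Hand Side at Most $k$

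We now return to lifting. The following criterion is what we need.

**Lemma 4.1.** *Let $\alpha x\ge\beta$ be valid for $P_I(A_T)$, and let $K$ cover $T$. Suppose every column $j$ with $\alpha_j>0$ lies in a tight cover of $T$ contained in $K\cup\{j\}$. Then $(T,K)$ is a sequence independent seed for $\alpha x\ge\beta$.*

*Proof.* The restriction of the inequality to $K$ is valid and minimal. Since $\alpha(K)\ge\beta>0$, the set $K$ contains a tight cover. Adding a column with zero coefficient to this cover shows that the hypothesis holds for such columns too.

Consider any ordering, and suppose the columns before $j$ have received their coefficients from $\alpha$. The minimum in (2.1) is at most $\beta-\alpha_j$ by hypothesis, and at least $\beta-\alpha_j$ by validity. So $j$ receives $\alpha_j$. ||

**Theorem 4.2.** *Let $A$ be $(k,t)$-free and put $h:=h(k,t)$. Every minimal valid inequality for $P_I(A)$ with right-hand side at most $k$ has a sequence independent seed $(T,K)$ with $|T|\le h$ and $|K|\le2^h$. Each column receives the coefficient of the column of $K$ that agrees with it on $T$. There are at most $k(k+1)^{2^h}m^h$ such inequalities.*

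*Proof.* Let $T$ be critical for the inequality. Then $|T|\le h$ by Theorem 3.1. Tight covers of $M$ cover $T$, so the inequality is also minimal for $P_I(A_T)$.

Columns that agree on $T$ have equal coefficients. Indeed, if $j$ and $j'$ agree and $\alpha_j>\alpha_{j'}$, then replacing $j$ by $j'$ in a tight cover contradicts validity.

Let $K$ contain one representative of each distinct column of $A_T$. Given a tight cover containing $j$, replace its other members by their representatives. The result covers $T$ and has weight at most $\beta$, so it is tight. Lemma 4.1 applies.

Finally, the inequality is determined by $\beta$, the nonempty set $T$, and a map from $\{0,1\}^T$ to $\{0,\dots,k\}$. This gives the count. ||

The characterization now follows.

**Theorem 4.3.** *Fix $k\ge2$. Let $\mathcal A$ be a class of 0-1 matrices without zero rows, closed under row deletion. The following statements are equivalent, with bounds uniform over $A\in\mathcal A$.*

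*(i) For some $t\ge2$, all matrices in $\mathcal A$ are $(k,t)$-free.*

*(ii) Every valid inequality for $P_I(A)$ with right-hand side at most $k$ is valid for $P_I(A_T)$ for some $T$ of bounded size.*

*(iii) Every minimal valid inequality for $P_I(A^+)$ with right-hand side at most $k$ has a sequence independent seed of bounded size.*

*(iv) The number of facets of $P_I(A^+)$ defined by inequalities with right-hand side at most $k$ is bounded by a polynomial in $m$.*

*If these statements fail, then for arbitrarily large $m$ some $A\in\mathcal A$ with $m$ rows has at least $2^{(m-1)/(k-1)}-m$ facets as in (iv).*

*Proof.* Suppose (i) holds. Theorem 3.1 gives (ii). Every column of a matrix in (1.1) has at least two 1's, so $A^+$ is $(k,t)$-free whenever $A$ is. Theorem 4.2 therefore gives (iii) and (iv).

Suppose (i) fails. For every $t$, some member of $\mathcal A$ contains $C_{st+1}^t$ with $s\le k-1$. Deleting its other rows gives a matrix $A\in\mathcal A$ with $m=st+1$.

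Consider the inequality of Theorem 2.2. Its restriction to the columns of $A$ is valid for $P_I(A)$. It needs all $m$ rows, as the sets $W_i$ in that proof show, so (ii) fails. By Theorem 2.2(c), every sequence independent seed for the full inequality has size at least $t^{1/(k-1)}$, so (iii) fails.

Now apply Theorem 2.2 to each row set in Lemma 2.3(a). The resulting inequalities have different supports on the unit columns, and hence define different facets. Their number is at least $2^t-t-1\ge2^{(m-1)/(k-1)}-m$, so (iv) fails. ||

The unit columns are used only to prove that (i) is necessary for (iii) and (iv). Theorem 4.2 applies to $A$ as well as to $A^+$.

For right-hand side 2, the size of the seeds can be found exactly. The sufficiency argument below uses the observation behind [2, Lemma 4.4].

**Corollary 4.4.** *Let $\sigma\ge2$. Every minimal valid inequality $\alpha x\ge2$ for $P_I(A^+)$ has a sequence independent seed of size at most $\sigma$ if and only if $A$ does not contain $C_{\sigma+1}^{\sigma}$. In particular, seeds of size at most three suffice exactly when $A$ does not contain $C_4^3$.*

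*Proof.* Necessity is Theorem 2.2 with $s=1$. For sufficiency, let $T$ be critical. By minimality, every column with a positive coefficient covers some row of $T$. If $|T|=1$, all these coefficients equal 2, and any one such column gives a seed.

Otherwise each $W_i$ consists of one column $v_i$ with coefficient 1. Put $K:=\{v_i:i\in T\}$. The rows $T$ and columns $K$ form $C_{|T|}^{|T|-1}$. Since $A^+$ contains no $C_{\sigma+1}^\sigma$, we have $|K|=|T|\le\sigma$.

A column with coefficient 2 covers $T$ by minimality and Lemma 2.1. A column $j$ with coefficient 1 covers some $i\in T$, and then $\{j,v_i\}$ is a tight cover. Lemma 4.1 applies. ||

Theorem 3.1 also gives a fast test of validity. We use the reweighting method of Clarkson [5] and the following packing theorem of Haussler [9]. Suppose a family of subsets of a finite probability space has VC dimension at most $d$, meaning that it does not induce all subsets of any set of $d+1$ points. If the symmetric difference of any two members has measure greater than $\delta$, where $0<\delta<1$, then the family has at most $e(d+1)(2e/\delta)^d$ members.

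**Theorem 4.5.** *For a $(k,t)$-free matrix $A$, the validity of an inequality $\alpha x\ge\beta$ with $\beta\le k$ can be decided in $O(mn\log 2m)$ arithmetic operations. The implied constant depends only on $k$ and $t$.*

*Proof.* Delete the columns with zero coefficients and the rows that they cover. This does not change validity. If no row remains, the inequality is not valid.

View the columns as subsets of the rows. Their VC dimension is at most $t$, since $A$ contains no $C_{t+1}^t$. Put $h:=h(k,t)$ and $\delta:=1/(2kh)$. Give every row weight 1, and always measure a set of rows by its share of the current total weight. Perform at most $\rho:=\lfloor6h\ln m\rfloor+1$ rounds of the following steps.

*Step 1.* For each $a\in[k-1]$, greedily select a maximal family of columns with coefficient $a$ whose pairwise symmetric differences have measure greater than $\delta$.

*Step 2.* Look for a set $X$ of selected columns with $\alpha(X)<\beta$ whose missed rows have measure at most $1/(2h)$. If there is none, stop and declare the inequality valid. Otherwise double the weights of the rows missed by $X$.

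If all $\rho$ rounds are completed, declare the inequality not valid.

By Haussler's theorem, the number of selected columns is bounded in terms of $k$ and $t$. Each round therefore takes $O(mn)$ operations.

Suppose there is a cover with $\alpha$-weight less than $\beta$. It has at most $k-1$ columns. Each can be replaced by a selected column that has the same coefficient and differs from it on a set of measure at most $\delta$. The rows then missed have measure less than $1/(2h)$, so Step 2 never stops.

Suppose instead that the inequality is valid, with critical set $T$, and that all rounds are completed. Every round doubles the weight of some row of $T$, and $|T|\le h$. Comparing the heaviest such row with the total weight gives

$$2^{\rho/h}\le m\left(1+\frac1{2h}\right)^\rho\le me^{\rho/(2h)}.$$

Since $\ln2-\tfrac12>\tfrac16$, this contradicts the choice of $\rho$. ||

For $(k,t)$-free matrices, a lifting coefficient (2.1) with $\beta\le k$ can therefore be computed by at most $k$ such tests. They are applied to the columns $K$ and the rows of $S$ missed by $j$. With $\alpha=1$ and $\beta=k$, one test decides whether there is a cover with fewer than $k$ columns.

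**Example 4.1.** Start from any balanced matrix, and append arbitrary nonzero rows and columns, each having fewer than $t$ ones in the final matrix, where $t\ge2$. A submatrix $C_{st+1}^t$ cannot use an appended row or column. Nor can it lie in the balanced part, since it contains $C_{2s+1}^2$ by the proof of Lemma 2.3(a). The matrix is thus $(k,t)$-free for every $k$, and Theorems 4.2 and 4.5 apply. For $t\ge3$ such matrices can contain both odd cycles and arbitrarily large double ladders, so they satisfy the hypotheses of none of [4, 6, 7]. ||
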